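# Extending Rao Private Mechanisms: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao differential privacy (Soto, 2025) measures privacy with a distance between densities and calibrates noise to the global sensitivity of a statistic. On the datasets one expects to see, the sensitivity is often much smaller. Pure differential privacy can always exploit this, because a mechanism designed for some datasets extends to all datasets at twice the budget. In this paper we determine how far the same improvement goes under Rao privacy. With $n$ records and budget $\theta\le1$, extension multiplies the budget by $\Theta(\min\{n,1/\theta\}^{1/3})$ in the worst case. The lower bound comes from a Gaussian mechanism on binary records, and it holds even in total variation. We also show that extending a vector valued statistic multiplies its $L^1$ or $L^2$ sensitivity by $\Theta(n^{1/3})$ in the worst case. In particular, $n^{1/3}$ is the order of the Lipschitz extension constant from the Hamming cube to Hilbert space, where the classical theorems give the upper bound $\sqrt n$.

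## 1 Introduction and Motivation

Differential privacy (DP) (Dwork et al., 2006) must hold on every dataset, while accuracy is usually needed only on plausible ones. A standard way to use this asymmetry is to design a mechanism on a set $\mathcal S$ of plausible datasets and then extend it to the rest (Blocki et al., 2013; Kasiviswanathan et al., 2013). Under pure DP the second step always succeeds: Borgs et al. (2018) showed that an $\epsilon$-private mechanism on any $\mathcal S$ has a $2\epsilon$-private extension.

Soto (2025) proposed Rao DP, which bounds the Rao distance between the output densities on adjacent datasets by a budget $\theta$. Budgets then compose as $\sqrt{\sum\theta_i^2}$ rather than by addition. The Laplace and Gaussian mechanisms satisfy the definition when their scale is at least $\Delta/\theta$, where $\Delta$ is the global sensitivity. Finer notions of sensitivity are left aside there.

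We ask how far this calibration can be improved when accuracy is needed only on $\mathcal S$. Since the Rao distance is a metric, this is a Lipschitz extension problem. For a single real statistic, $\Delta$ can be replaced by the sensitivity on $\mathcal S$ at no cost. For many statistics released together it cannot, and we find the exact order of the loss.

Our contributions are as follows.

1. We show that every mechanism with budget $\theta\le1$ on $\mathcal S$ has an extension with budget $16\min\{\theta n^{1/3},\theta^{2/3}\}$.
2. We construct a Gaussian mechanism for which this is optimal up to a constant, whatever densities the extension uses.
3. We show that the loss for extending within the Laplace, Gaussian or generalized Gaussian location family in dimension $m$ is $\Theta(\min\{\sqrt m,n^{1/3}\})$. We also treat data dependent scales and $L^1$ sensitivity.
4. We show that under Gaussian DP the loss $n^{1/3}$ persists at every budget, so it behaves differently from Rao DP.

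## 2 Background

In this section we fix notation, review earlier work on extension, and recall the geometry used in the upper bound. The letters $c,c'$ denote positive absolute constants, and $|\cdot|$ is the Euclidean or Frobenius norm.

### 2.1 Rao Differential Privacy

A dataset is a tuple $D\in\mathcal X^n$. The record space $\mathcal X$ is finite, and no bound depends on its size. We write $d(D,D')$ for the number of differing records, and $D\sim D'$ when this number is one.

**Definition 2.1** (Blocki et al., 2013). Let $\mathcal S\subset\mathcal X^n$ be nonempty and let $h$ map $\mathcal S$ to a metric space $(\mathcal Y,\rho)$. The *restricted sensitivity* $\Delta_{\mathcal S}(h)$ is the least $\Delta\ge 0$ such that
$$\rho(h(D),h(D'))\le\Delta\,d(D,D')\quad\text{for all }D,D'\in\mathcal S.$$

For $\mathcal S=\mathcal X^n$ this is the global sensitivity. An *extension* of $h$ is a map on $\mathcal X^n$ that agrees with $h$ on $\mathcal S$. Its global sensitivity is at least $\Delta_{\mathcal S}(h)$, and we call the ratio of the two the *loss*.

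The Rao distance $d_R$ of a parametric family is the geodesic distance of its Fisher information metric.

**Definition 2.2** (Soto, 2025). A mechanism with output densities $f_D$ satisfies $\theta$-*Rao DP* if $d_R(f_D,f_{D'})\le\theta$ whenever $D\sim D'$.

The distance $d_R$ depends on the family. Soto also uses the form $\bar d_R(p,q)=2\arccos\int\sqrt{pq}$, which does not. The map $p\mapsto2\sqrt p$ sends every family into a sphere of radius 2 and preserves the lengths of curves. Together with the Cauchy–Schwarz inequality, this gives
$$\|p-q\|_1\le2\|\sqrt p-\sqrt q\|_2\le\bar d_R(p,q)\le d_R(p,q).\tag{1}$$
For Gaussians with identity covariance, $d_R$ is the Euclidean distance between the means.

We say that a mechanism *has budget $\theta$ on $\mathcal S$* if $D\mapsto f_D$ has restricted sensitivity at most $\theta$. This is the Rao analogue of the hypothesis of Borgs et al. (2018).

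### 2.2 Lipschitz Extension

Real valued functions extend with loss 1 (McShane, 1934). Working coordinate by coordinate, maps into Euclidean $\mathbb R^m$ extend with loss $\sqrt m$. Minty (1970) showed that $\tfrac12$-Hölder maps into Hilbert space extend with the same constant, which gives loss $\sqrt n$ on $\mathcal X^n$. The theorem of Ball (1992) gives the same order.

In the privacy literature, Raskhodnikova and Smith (2015) showed that a constant loss larger than one can be necessary for $L^1$ and $L^2$ sensitivity. Unbounded lower bounds go back to Johnson and Lindenstrauss (1984), who used a net in a poorly complemented Euclidean subspace. Makarychev and Makarychev (2010) treat $L^1$ targets, and Naor and Rabani (2015) survey the area. These bounds are in terms of the dimension or the number of points. To our knowledge, the order of the loss in the number of records was not known.

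We borrow two ideas from this literature. Our example starts from the subspace construction of Johnson and Lindenstrauss. Our upper bound uses Ball's duality with Markov chains, together with the barycentric martingales that Mendel and Naor (2013) used for extension. The new ingredients are a local form of Minty's theorem and a test that survives rounding the example to a coarse grid. They meet at the exponent $1/3$.

### 2.3 Hadamard Manifolds

A *Hadamard manifold* $(\mathcal Y,\rho)$ is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its balls are convex.

A finitely supported random point $Y$ has a unique *barycenter* $\operatorname{bar}Y$, the minimizer of $\mathbb E\rho(\cdot,Y)^2$. The barycenter lies in the closed convex hull of the support. For two points, it divides their geodesic according to the weights. For every $z\in\mathcal Y$ and every jointly distributed pair $Y,Y'$ we have (Sturm, 2003)
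$$\rho(z,\operatorname{bar}Y)^2+\mathbb E\rho(\operatorname{bar}Y,Y)^2\le\mathbb E\rho(z,Y)^2,\tag{2}$$
$$\rho(\operatorname{bar}Y,\operatorname{bar}Y')\le\mathbb E\rho(Y,Y').\tag{3}$$
In Euclidean space $\operatorname{bar}Y=\mathbb EY$, and both facts are elementary.

## 3 Extension under Rao Differential Privacy

We now state the main result. Its two halves are treated in the two subsections below.

**Theorem 3.1.** *Let $n\ge1$, $0<\theta\le1$ and $\Lambda=\min\{n,1/\theta\}^{1/3}$.*

*(a) Every mechanism with budget $\theta$ on a set $\mathcal S\subset\mathcal X^n$, for either $d_R$ or $\bar d_R$, has an extension that satisfies $16\Lambda\theta$-Rao DP. The extension lies in a finite dimensional family on which $d_R=\bar d_R$.*

*(b) There is a Gaussian mechanism with identity covariance and budget $\theta$ on a set $\mathcal S\subset\{0,1\}^n$ such that every extension has*
$$\max_{D\sim D'}\|f_D-f_{D'}\|_1\ge c\Lambda\theta.$$
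*By (1), no extension in any family has Rao budget below $c\Lambda\theta$.*

Table 1 lists this result with its companions.

**Table 1.** Worst-case loss of extension on $n$ records.

| Object | Loss | Source |
|---|---|---|
| Real statistic | $1$ | McShane (1934) |
| Pure DP mechanism | at most $2$ | Borgs et al. (2018) |
| Rao DP mechanism | $\Theta(\min\{n,1/\theta\}^{1/3})$ | Theorem 3.1 |
| Statistic in Euclidean $\mathbb R^m$ | $\Theta(\min\{\sqrt m,n^{1/3}\})$ | Theorem 4.1 |
| Statistic in $L^1$ | $\Theta(n^{1/3})$ | Corollary 4.5 |
| $(0,\delta)$-DP mechanism | $\Theta(\min\{n,1/\delta\}^{1/3})$ | Corollary 4.5 |
| Gaussian mechanism under Gaussian DP | $\Theta(n^{1/3})$ at every budget | Theorem C.1 |

### 3.1 Upper Bound

We first extend to the neighborhood $V_r=\{D:d(D,\mathcal S)\le r\}$, which costs a factor of order $\sqrt r$. We then fade to a constant across $V_r$, which adds a term of order $n/r$. The two balance at $r=n^{2/3}$. The first step is the following lemma.

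**Lemma 3.2.** *Let $\mathcal Y$ be a Hadamard manifold and $r\ge1$ an integer. Suppose that $h:\mathcal S\to\mathcal Y$ satisfies*
$$\rho(h(D),h(D'))^2\le\alpha\,d(D,D')\quad\text{whenever }d(D,D')\le3r.$$
*Then there is a map $H:V_r\to\mathcal Y$, equal to $h$ on $\mathcal S$, such that*

*(i) $H(D)$ lies in the closed convex hull of $\{h(D'):D'\in\mathcal S,\ d(D,D')\le2r\}$;*

*(ii) $\rho(H(D),H(D'))^2\le3\alpha$ for all adjacent $D,D'\in V_r$.*

The proof is in Appendix B.1. Unlike Minty's theorem, the lemma assumes nothing about distant pairs.

**Theorem 3.3.** *Let $h$ map $\mathcal S$ to a Hadamard manifold, with $\Delta_{\mathcal S}(h)\le\Delta$. Suppose that $h(\mathcal S)$ has diameter at most $\ell\Delta$, where $\ell\ge1$. Then $h$ has an extension with global sensitivity at most $4\ell^{1/3}\Delta$ and with values in the closed convex hull of $h(\mathcal S)$. One may always take $\ell=n$.*

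*Proof.* Put $r=\lfloor\ell^{2/3}\rfloor$. Lemma 3.2 applies with $\alpha=3r\Delta^2$. It gives a map $H$ that moves by at most $3\sqrt r\,\Delta$ between adjacent points of $V_r$.

Fix $y_0\in h(\mathcal S)$ and let
$$\chi(D)=\Big(1-\frac{d(D,\mathcal S)}{r+1}\Big)_+.$$
For $D\in V_r$, let $\tilde H(D)$ be the barycenter of $H(D)$ and $y_0$ with weights $\chi(D)$ and $1-\chi(D)$. Elsewhere let $\tilde H(D)=y_0$. Then $\tilde H$ extends $h$.

Balls are convex, so $\rho(H(D),y_0)\le\ell\Delta$. For adjacent $D,D'\in V_r$, we first change the point, using (3), and then change the weight. This gives
$$\rho(\tilde H(D),\tilde H(D'))\le3\sqrt r\,\Delta+\frac{\ell\Delta}{r+1}\le4\ell^{1/3}\Delta.$$
If $D\in V_r$ is adjacent to $D'\notin V_r$, then $\chi(D)=1/(r+1)$ and the second term alone is a bound. ∎

*Proof of Theorem 3.1(a).* Let $h(D)=\sqrt{f_D}$. These functions span a finite dimensional Euclidean space. By (1), Theorem 3.3 applies with $\Delta=\theta/2$ and $\ell=\min\{n,2\sqrt2/\theta\}$. It gives an extension $H$ with sensitivity at most $2\sqrt2\Lambda\theta$ and with values in the convex hull of $h(\mathcal S)$.

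It remains to return to the unit sphere. Fix $v_0\in h(\mathcal S)$. For $v$ in the convex hull put
$$w(v)=v+(1-\|v\|_2)v_0,\qquad\psi(v)=w(v)/\|w(v)\|_2.$$
The map $\psi$ fixes $h(\mathcal S)$. The map $w$ is 2-Lipschitz, and $\|w(v)\|_2\ge1/\sqrt2$ because $\langle v,v_0\rangle\ge0$. Hence $\psi$ multiplies the lengths of segments by at most $2\sqrt2$. Since $\bar d_R$ is twice the spherical distance, the densities $\psi(H(D))^2$ have budget at most
$$2\cdot2\sqrt2\cdot2\sqrt2\,\Lambda\theta=16\Lambda\theta.$$

These densities are squares of unit vectors in the cone spanned by $h(\mathcal S)$. That cone contains the shortest great circle arc between any two of its unit vectors, so $d_R=\bar d_R$ on this family. ∎

### 3.2 Lower Bound

We prove a stronger statement, in which the extension need only be approximately correct on $\mathcal S$.

**Theorem 3.4.** *There are absolute constants $k_0$ and $c_0>0$ with the following property. Let $k\ge k_0$ be an integer, $n\ge2k^3$ and $0<\theta\le k^{-3}$. There are $\mathcal S\subset\{0,1\}^n$ and $h:\mathcal S\to\mathbb R^{k^2}$ with $\Delta_{\mathcal S}(h)\le\theta$ such that, for every mechanism $p$ on $\{0,1\}^n$,*
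$$\max_{D\in\mathcal S}\|p_D-N(h(D),I)\|_1\le c_0\theta k^3\quad\Longrightarrow\quad\max_{D\sim D'}\|p_D-p_{D'}\|_1\ge c_0\theta k.$$

The proof is in Appendix B.2. The records form $2k^2$ blocks of size $k$, and $\mathcal S$ consists of datasets whose block counts follow a subspace of dimension $k^2$. Every vector in this subspace is spread over many blocks, so many records must change to move within $\mathcal S$. An extension, however, must also respond to a change in a single block. When $\theta=k^{-3}$, the error allowed on $\mathcal S$ is an absolute constant.

*Proof of Theorem 3.1(b).* Take $k=\lfloor\min\{n/2,1/\theta\}^{1/3}\rfloor$. If $k\ge k_0$, apply Theorem 3.4. Otherwise $\Lambda$ is bounded, and we take two adjacent datasets with outputs $N(0,1)$ and $N(\theta,1)$. These are at $L^1$ distance at least $\theta/2$. ∎

## 4 Mechanisms

The extension in Theorem 3.1 may leave the original family of densities. In this section we keep the form of the noise and change only its parameters. We then turn to $L^1$ sensitivity.

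### 4.1 Laplace, Gaussian and Generalized Gaussian Mechanisms

**Theorem 4.1.** *Every statistic from $\mathcal S\subset\mathcal X^n$ to Euclidean $\mathbb R^m$ has an extension with loss at most $\min\{\sqrt m,4n^{1/3}\}$. For all $m$ and $n$, there is a statistic on a subset of $\{0,1\}^n$ whose extensions all have loss at least $c\min\{\sqrt m,n^{1/3}\}$.*

*Proof.* The upper bounds are McShane's theorem and Theorem 3.3.

For the lower bound let $k=\lfloor\min\{\sqrt m,(n/2)^{1/3}\}\rfloor$. The loss is always at least one, so we may assume $k\ge k_0$. Take $h$ from Theorem 3.4 with $\theta=k^{-3}$, and pad it with zero coordinates. If $H$ consists of the first $k^2$ coordinates of an extension, then $N(H(D),I)$ extends the Gaussian mechanism. By (1), $H$ has sensitivity at least $c_0\theta k\ge c_0k\Delta_{\mathcal S}(h)$. ∎

Now add independent noise of scale $\sigma$ to each of the $m$ coordinates. In this location family,
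$$d_R(\mu,\mu')=\sqrt{I_0}\,|\mu-\mu'|/\sigma.$$
Here $I_0=1$ for Laplace and Gaussian noise. For the generalized Gaussian density proportional to $\exp(-|x/\sigma|^N)$, $N\ge1$, it is $I_0=N\Gamma(2-1/N)/\Gamma(1+1/N)$. Soto's calibration is $\sigma\ge\sqrt{I_0}\,\Delta/\theta$, and Theorem 4.1 gives its restricted counterpart.

**Corollary 4.2.** *Each of these families contains a $\theta$-Rao DP mechanism centered at $h(D)$ for all $D\in\mathcal S$, provided that*
$$\sigma\ge\min\{\sqrt m,4n^{1/3}\}\,\frac{\sqrt{I_0}\,\Delta_{\mathcal S}(h)}{\theta}.$$
*For every $m$, $n$ and $\theta$, the first factor is optimal in the worst case up to an absolute constant.*

### 4.2 Mechanisms with a Data Dependent Scale

When both parameters of a univariate Gaussian vary, the Rao metric is $(d\mu^2+2d\sigma^2)/\sigma^2$, a hyperbolic plane. Products of such families are Hadamard manifolds. So is the family of centered multivariate Gaussians.

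**Corollary 4.3.** *Suppose that a family is a Hadamard manifold under its Rao metric. Then every mechanism in the family with budget $\theta$ on $\mathcal S$ has a $4n^{1/3}\theta$-Rao DP extension in the family. If the family has at least $n^{2/3}$ parameters, the factor $n^{1/3}$ is optimal up to a constant for all sufficiently small $\theta$.*

*Proof.* The first claim is Theorem 3.3.

For the second, fix a small ball on which the exponential map distorts distances by at most a factor of 2. Translate and shrink the example of Theorem 4.1, and map it close to the center of this ball. When $\theta$ is small, any extension with budget at most $n\theta$ stays in the ball. It therefore pulls back to a Euclidean extension, and Theorem 4.1 applies. ∎

### 4.3 $L^1$ Sensitivity and Total Variation

The space $L^1$ is not a Hadamard manifold, but property (i) of Lemma 3.2 lets us reach it through $L^2$. The device of passing from $L^1$ to $L^2$ and back follows the recent solutions of Ball's extension problem (Naor, 2026; OpenAI, 2026).

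**Theorem 4.4.** *Let $h:\mathcal S\to L^1$ have $\Delta_{\mathcal S}(h)\le\Delta$ and an image of diameter at most $\ell\Delta$, where $\ell\ge1$. Then $h$ has an extension into the same $L^1$ space with sensitivity at most $31\ell^{1/3}\Delta$.*

The proof is in Appendix B.3.

**Corollary 4.5.** *The worst-case loss for statistics in $L^1$ is $\Theta(n^{1/3})$. For mechanisms with restricted sensitivity at most $\delta\le1$ in total variation, the least $\delta'$ for which a $(0,\delta')$-DP extension always exists is $\Theta(\delta\min\{n,1/\delta\}^{1/3})$.*

*Proof.* Fix a density $f_0$. The map
$$\Pi(g)=\frac{g_+}{\max\{1,\|g_+\|_1\}}+(1-\|g_+\|_1)_+f_0$$
is a 3-Lipschitz retraction of $L^1$ onto the densities. The upper bounds follow from Theorem 4.4, composed with $\Pi$ in the case of mechanisms.

The lower bound for mechanisms is Theorem 3.1(b) with $\theta=\delta$. For statistics, take $D\mapsto f_D$ from Theorem 3.1(b) with $\theta=1/n$, and compose any extension with $\Pi$. ∎

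## 5 Discussion

We have determined how far the calibration of Rao private mechanisms can be improved by restricting attention to plausible datasets. Global sensitivity can always be replaced by $4n^{1/3}$ times the restricted sensitivity, and in general by nothing of smaller order. The tighter composition of Rao DP thus comes at a price, since the constant factor extension theorem of pure DP fails.

Soto (2025) suggested that Rao DP and Gaussian DP may measure the same thing. They assign the same budget to every Gaussian mechanism of fixed scale, but extension separates them. For a fixed small budget $\theta$, every such mechanism has a Rao private extension with budget $16\theta^{2/3}$. Appendix C shows that the Gaussian DP parameter of its best exact extension can grow without bound as $n$ increases.

Our bounds are worst-case, and a particular set $\mathcal S$ may do much better. The extension solves a convex problem over a neighborhood of $\mathcal S$, so it is not efficient in general. We have not determined the loss for $L^p$ sensitivity with $2<p<\infty$, or the loss of exact extension for non-Gaussian mechanisms under Gaussian DP.

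## Appendix A: Classical Tools

The lower bounds use the following results. Here $G$ and $G'$ are independent standard Gaussian vectors in $\mathbb R^q$.

- **Kashin's theorem** (see Pisier, 1989). There is an absolute $\kappa\in(0,1/2]$ such that, for every $q$, some $2q\times q$ matrix $U$ with orthonormal columns satisfies $\|Uv\|_1\ge\kappa\sqrt q\,|v|$ for all $v$.
- **Vaaler's theorem** (1979). Every $q$-dimensional central section of $[-1,1]^{2q}$ has volume at least $2^q$.
- **Urysohn's inequality** (see Pisier, 1989). For a convex body $Q\subset\mathbb R^q$,
$$\mathbb E\max_{\xi\in Q}\langle\xi,G\rangle\ge(\operatorname{vol}Q/\operatorname{vol}B_2^q)^{1/q}\,\mathbb E|G|.$$
- **The covariance identity** (see Bobkov et al., 2001). For Lipschitz functions $F_1,F_2$,
$$\operatorname{Cov}(F_1(G),F_2(G))=\int_0^1\mathbb E\big\langle\nabla F_1(tG+\sqrt{1-t^2}\,G'),\nabla F_2(G)\big\rangle\,dt.$$
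- **Talagrand's inequality** (1996). For $\gamma=N(y,\sigma^2I)$, the quadratic Wasserstein distance satisfies $\mathcal W_2(P,\gamma)^2\le2\sigma^2D_{KL}(P\|\gamma)$.

## Appendix B: Proofs

### B.1 Proof of Lemma 3.2

We write $x,y$ for datasets in $V_r$, and $x^*$ for a fixed nearest point of $\mathcal S$ to $x$.

*Reduction to an average.* Let $\mathcal C$ be the set of maps on $V_r$ that equal $h$ on $\mathcal S$ and satisfy (i). It is compact and closed under pointwise barycenters.

Consider the vectors, indexed by adjacent pairs, that dominate $\big(\rho(H(x),H(y))^2\big)_{x\sim y}$ for some $H\in\mathcal C$. They form a closed set, which is convex by (3) and Jensen's inequality. We must show that this set contains the constant vector $3\alpha$. By the separating hyperplane theorem, it suffices to prove the following. For every symmetric probability distribution $(\omega_{xy})$ on ordered adjacent pairs in $V_r$, some $H\in\mathcal C$ satisfies
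$$\sum_{x,y}\omega_{xy}\,\rho(H(x),H(y))^2\le3\alpha.\tag{4}$$

*Smoothing.* Let $X_0,X_1,\dots$ be the stationary Markov chain with $\mathbb P(X_t=x,X_{t+1}=y)=\omega_{xy}$. Put $u_0(x)=h(x^*)$. If $x\notin\mathcal S$ and $\mathbb P(X_0=x)>0$, let $u_{t+1}(x)$ be the barycenter of $u_t(X_1)$ given $X_0=x$. Otherwise let $u_{t+1}(x)=u_0(x)$.

By induction, $u_t(x)$ lies in the closed convex hull of the values of $h$ at datasets within distance $r+t$ of $x$. Thus $u_0,\dots,u_r\in\mathcal C$.

*The excursion estimate.* For $0\le t\le r$ put $M_t=u_{r-t}(X_t)$. Let $s(t)$ be the last time $s\le t$ with $X_s\in\mathcal S$, or $0$ if there is none. Put $z_t=u_0(X_{s(t)})$, which is determined by $X_0,\dots,X_t$. We claim that, for $t<r$,
$$\mathbb E\rho(M_t,M_{t+1})^2\le\mathbb E\big[\rho(z_t,M_{t+1})^2-\rho(z_t,M_t)^2\big].\tag{5}$$
To see this, condition on $X_0,\dots,X_t$. If $X_t\notin\mathcal S$, then $M_t$ is the conditional barycenter of $M_{t+1}$, and (2) applies. If $X_t\in\mathcal S$, then $z_t=M_t$ and the two sides agree.

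Let $0=t_0<\dots<t_j=r$ consist of $0$, $r$ and the intermediate visits to $\mathcal S$. For $t_i\le t<t_{i+1}$ we have $z_t=h(X_{t_i}^*)$, and also $M_{t_{i+1}}=h(X_{t_{i+1}}^*)$. So the brackets in (5) telescope on each such interval, and their total is at most
$$\sum_{i<j}\rho\big(h(X_{t_i}^*),h(X_{t_{i+1}}^*)\big)^2.$$
Since $X_{t_i}^*=X_{t_i}$ for $0<i<j$,
$$\sum_{i<j}d(X_{t_i}^*,X_{t_{i+1}}^*)\le d(X_0,\mathcal S)+r+d(X_r,\mathcal S)\le3r.$$
In particular the hypothesis on $h$ applies to every term, so the total is at most $3r\alpha$. Summing (5) and using stationarity gives
$$\sum_{t=0}^{r-1}\sum_{x,y}\omega_{xy}\,\rho(u_{t+1}(x),u_t(y))^2\le3r\alpha.\tag{6}$$

*Averaging over time.* Let $H(x)$ be the barycenter of the $2r$ equally weighted points
$$u_0(x),u_1(x),\quad u_1(x),u_2(x),\quad\dots,\quad u_{r-1}(x),u_r(x).$$
Then $H\in\mathcal C$. Couple $u_{t+1}(x)$ with $u_t(y)$, and $u_t(x)$ with $u_{t+1}(y)$. By (3) and Jensen's inequality,
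$$\rho(H(x),H(y))^2\le\frac1{2r}\sum_{t=0}^{r-1}\Big[\rho(u_{t+1}(x),u_t(y))^2+\rho(u_t(x),u_{t+1}(y))^2\Big].$$
Now (4) follows from (6) and the symmetry of $\omega$. ∎

### B.2 Proof of Theorem 3.4

Let $q=k^2$ and let $U$ be the matrix from Kashin's theorem. Put
$$a=\frac\kappa{12},\qquad b=\frac{\kappa^2}{24},\qquad\tau=\frac{b\theta k^3}2,\qquad\lambda=\frac\tau k.$$
Then $\lambda\le\tau\le1/60$. We prove the theorem with $k_0=240/b$ and $c_0=b/1600$.

*Step 1: the construction.* Identify $z\in\{0,\dots,k\}^{2q}$ with the dataset whose $i$th block of $k$ records consists of $z_i$ ones followed by zeros. Any remaining records are zero. The distance $d$ becomes the $\ell_1$ distance on this grid.

For $u\in\mathbb R^q$, define $\Phi(u)\in[0,k]^{2q}$ by clipping each number $k/2+ak(Uu)_i$ to $[0,k]$. Let $B=\{u:|u|\le2k\}$. A clipped coordinate has $|(Uu)_i|>1/(2a)$, so each $u\in B$ has at most $16a^2q$ clipped coordinates.

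Let $u,v\in B$. By the Cauchy–Schwarz inequality, the coordinates clipped for $u$ or $v$ contribute at most $\sqrt{32}\,ak|u-v|\le\kappa k|u-v|/2$ to $\|U(u-v)\|_1$. The remaining coordinates give
$$\|\Phi(u)-\Phi(v)\|_1\ge ak\cdot\frac{\kappa k}2|u-v|=bq|u-v|.\tag{7}$$

Choose a maximal set $\mathcal N\subset B$ such that $\|\Phi(v)-\Phi(v')\|_1\ge4q$ for distinct $v,v'\in\mathcal N$. Let $z(v)$ be a grid point nearest to $\Phi(v)$, so that $\|z(v)-\Phi(v)\|_1\le q$. For distinct $v,v'\in\mathcal N$,
$$\|z(v)-z(v')\|_1\ge\tfrac12\|\Phi(v)-\Phi(v')\|_1\ge\tfrac12bq|v-v'|.$$
Define $\mathcal S=z(\mathcal N)$ and $h(z(v))=\lambda v$. Then $\Delta_{\mathcal S}(h)\le2\lambda/(bq)=\theta$.

*Step 2: interpolating the mechanism.* Write $g_u=N(\lambda u,I)$. Let $p$ be any mechanism, and put
$$\eta=\max_{v\in\mathcal N}\|p_{z(v)}-g_v\|_1,\qquad\delta=\max_{D\sim D'}\|p_D-p_{D'}\|_1.$$
All densities, and all integrals in $w$ below, are taken with respect to one dominating measure.

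For $y\in[0,k]^{2q}$ let $P_y=\mathbb Ep_Z$, where $Z$ rounds each coordinate of $y$ up or down, independently and with mean $y$. This is multilinear interpolation. Each partial derivative $\partial_iP_y$ is an average of differences $p_{z+e_i}-p_z$, so $\|\partial_iP_y\|_1\le\delta$. At integer values of $y_i$ we use a one-sided derivative. Put $\bar p_u=P_{\Phi(u)}$.

If $u\in B$, maximality gives $v\in\mathcal N$ with $\|\Phi(u)-\Phi(v)\|_1<4q$. Then $|u-v|\le4/b$ by (7). Moreover, every rounding of $\Phi(u)$ is within $2q+4q+q$ of $z(v)$. Hence, using (1),
$$\|\bar p_u-g_u\|_1\le7q\delta+\eta+4\lambda/b.$$
If $u\notin B$, comparison with any $v\in\mathcal N$ gives the bound $2qk\delta+\eta+2\lambda|u|$.

From now on let $u\sim N(0,I_q)$. Chebyshev's inequality for $|u|^2$ gives $\mathbb P(u\notin B)\le1/q$, and then $\mathbb E\big[|u|\mathbf 1_{u\notin B}\big]\le1$. Therefore
$$\mathbb E\|\bar p_u-g_u\|_1\le9q\delta+\eta+6\lambda/b.\tag{8}$$

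*Step 3: a test that the Gaussian mechanism passes.* Let $Q=\{\xi\in\mathbb R^q:\|U\xi\|_\infty\le1\}$. Every $\xi\in Q$ has $|\xi|^2\le2q$. For $w\in\mathbb R^q$, let $\xi(w)$ be a vertex of $Q$ maximizing $\langle\xi,w\rangle$, with ties broken in a fixed order.

We apply the results of Vaaler and Urysohn, with the standard bounds $\operatorname{vol}B_2^q\le(2\pi e/q)^{q/2}$ and $\mathbb E|G|\ge\sqrt{2q/\pi}$. They give
$$\mathbb E\langle\xi(G),G\rangle\ge\frac{2q}{\pi\sqrt e}\ge\frac q3.$$
Define the test
$$\phi(u,w)=\sin\big(\langle u,\xi(w)\rangle/k\big).$$

Let $W=\lambda u+G$, with $G$ independent of $u$. Given $W$, the vector $u$ is Gaussian with mean $\lambda W/(1+\lambda^2)$ and covariance $I/(1+\lambda^2)$. Thus $\mathbb E[\phi(u,W)\mid W]=e^{-V/2}\sin Y$, where
$$V=\frac{|\xi(W)|^2}{q(1+\lambda^2)}\le2,\qquad Y=\frac{\lambda\langle\xi(W),W\rangle}{k(1+\lambda^2)}\ge0.$$
Since $W$ has the law of $\sqrt{1+\lambda^2}\,G$, we have $\mathbb EY\ge\tau/(3\sqrt2)$ and $\mathbb EY^2\le2\tau^2$. Using $\sin y\ge y-y^2$ for $y\ge0$, and $\tau\le1/60$, we obtain
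$$\mathbb E\int\phi(u,w)g_u(w)\,dw\ge\frac{\tau}{3\sqrt2\,e}-2\tau^2\ge\frac\tau{20}.\tag{9}$$

*Step 4: private mechanisms fail the test.* Fix $w$. The function $\phi(\cdot,w)$ is odd, so it has mean zero. Its gradient is $\xi(w)/k$ times a number in $[-1,1]$. The function $u\mapsto\bar p_u(w)$ is Lipschitz, so the covariance identity gives
$$\mathbb E\big[\phi(u,w)\bar p_u(w)\big]\le\frac1k\,\mathbb E\big|\langle\xi(w),\nabla_u\bar p_u(w)\rangle\big|.$$
For almost every $u$, each coordinate of $\Phi$ is either locally constant or takes a noninteger value. In the second case its derivative along $\xi(w)$ is $ak(U\xi(w))_i$, which has absolute value at most $ak$. By the chain rule, the right side is at most
$$a\sum_{i=1}^{2q}\mathbb E\big|(\partial_iP)_{\Phi(u)}(w)\big|.$$
Integrating over $w$ gives
$$\mathbb E\int\phi(u,w)\bar p_u(w)\,dw\le2aq\delta\le q\delta.\tag{10}$$

*Conclusion.* Since $|\phi|\le1$, inequalities (8), (9) and (10) yield
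$$\frac\tau{20}\le10q\delta+\eta+\frac{6\tau}{bk}.$$
For $k\ge k_0$ the last term is at most $\tau/40$. If $\eta\le c_0\theta k^3$, then $\eta\le\tau/80$. Hence $\delta\ge\tau/(800q)=c_0\theta k$. ∎

### B.3 Proof of Theorem 4.4

After subtracting the pointwise minimum of the finitely many functions $h(D)$, we may assume $h\ge0$. Define
$$J(D)(w,t)=\mathbf 1\{0<t<h(D)(w)\}.$$
Then $\|J(D)-J(D')\|_2^2=\|h(D)-h(D')\|_1\le\Delta\,d(D,D')$.

Apply Lemma 3.2 to $J$ with $\alpha=\Delta$ and $r=\lfloor\ell^{2/3}\rfloor$, and call the result $K$. By (i), each $K(D)$ is a function with values in $[0,1]$. Let $D,D'\in V_r$ be adjacent and let $D^*$ be a nearest point of $\mathcal S$ to $D$. Properties (ii) and (i) give
$$\|K(D)-K(D')\|_2^2\le3\Delta,$$
$$\|K(D)-J(D^*)\|_2^2\le3r\Delta,\qquad\|K(D')-J(D^*)\|_2^2\le(3r+1)\Delta\le4r\Delta.$$

Let $\beta(s)=3s^2-2s^3$. This function fixes $0$ and $1$, and $|\beta'(s)|\le6|s-j|$ for $s\in[0,1]$ and $j\in\{0,1\}$. Hence, for $s,s'\in[0,1]$,
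$$|\beta(s)-\beta(s')|\le3|s-s'|\big(|s-j|+|s'-j|\big).\tag{11}$$
Define
$$H(D)(w)=\int_0^\infty\beta\big(K(D)(w,t)\big)\,dt.$$
Then $H=h$ on $\mathcal S$. Apply (11) pointwise with $j=J(D^*)(w,t)$, and then the Cauchy–Schwarz inequality. This gives
$$\|H(D)-H(D')\|_1\le3\sqrt{3\Delta}\cdot4\sqrt{r\Delta}\le21\sqrt r\,\Delta.$$
Taking $s'=j$ in (11) gives $\|H(D)-h(D^*)\|_1\le9r\Delta$. So $H(D)$ is within $10\ell\Delta$ of any fixed $y_0\in h(\mathcal S)$.

With $\chi$ as in the proof of Theorem 3.3, the extension $\chi H+(1-\chi)y_0$ has sensitivity at most
$$21\sqrt r\,\Delta+\frac{10\ell\Delta}{r+1}\le31\ell^{1/3}\Delta.\qquad∎$$

## Appendix C: Gaussian Differential Privacy

We use two facts about Gaussian DP (GDP) from Dong et al. (2022). A Gaussian mechanism with sensitivity $\Delta$ and scale $\sigma$ has GDP parameter exactly $\Delta/\sigma$. Also, every $\nu$-GDP mechanism satisfies
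$$D_{KL}(p_D\|p_{D'})\le\nu^2d(D,D')^2/2.\tag{12}$$

By Theorem 3.3, a Gaussian mechanism of fixed scale with budget $\mu$ on $\mathcal S$ has a $4n^{1/3}\mu$-GDP extension. Under Rao DP the loss stops growing at $n=1/\theta$. Under GDP it does not.

**Theorem C.1.** *For every $n$ and $\mu>0$ there are a finite $\mathcal X$, a set $\mathcal S\subset\mathcal X^n$ and a Gaussian mechanism of fixed scale with budget $\mu$ on $\mathcal S$, such that every $\nu$-GDP extension has $\nu\ge c'\mu n^{1/3}$.*

Unlike Theorem 3.4, this result uses exact agreement on $\mathcal S$. The proof bounds a correlation between input and output in two ways, as in the tracing arguments of Dwork et al. (2015).

*Proof.* For bounded $n$, two adjacent datasets suffice. Otherwise we fix any surplus records and assume $n=2k^3$ with $k^3>16/\kappa$. Let $q=k^2$ and let $U$ be Kashin's matrix.

*The mechanism.* Let $B$ be the $2q\times n$ matrix that sums consecutive blocks of $k$ coordinates. Put
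$$A=U^\top B,\qquad F=(I-UU^\top)B.$$
Let $T$ be a large integer. Let $\mathcal T$ be the set of $n\times T$ matrices $X$ that satisfy $FX=0$ and whose rows $x_l$ lie in the unit ball. On $\mathcal T$ we have $BX=UAX$. Kashin's inequality for each column, followed by Minkowski's inequality, gives
$$|AX-AX'|\le\frac1{\kappa k}\sum_{l=1}^n|x_l-x_l'|\qquad(X,X'\in\mathcal T).\tag{13}$$

Let $\mathcal X$ be a finite $1/n$-net of the unit ball of $\mathbb R^T$. Let $[X]$ be the dataset obtained by rounding each row of $X$ to a nearest point of $\mathcal X$. Put $\mathcal S=[\mathcal T]$. For each $D\in\mathcal S$ choose a preimage $X_D\in\mathcal T$, and set $h(D)=AX_D$. By (13),
$$\Delta_{\mathcal S}(h)\le\frac4{\kappa k},\qquad|h([X])-AX|\le\frac2{\kappa k}\quad(X\in\mathcal T).$$
Also $|h|\le n$. The mechanism is $N(h(D),\sigma^2I)$ with $\sigma=4/(\kappa k\mu)$.

Suppose that it has a $\nu$-GDP extension $p$ with $\sigma\nu\le1/32$. We derive a contradiction when $T$ is large. This proves the theorem, since it gives $\nu>\kappa k\mu/128$. All $o(1)$ terms refer to $T\to\infty$ with $n$ and $\mu$ fixed, and they are uniform in $p$.

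*A random dataset.* The matrices
$$P_1=A^\top A/k,\qquad P_2=F^\top F/k,\qquad P_3=I-P_1-P_2$$
are mutually orthogonal projections, and $P_1+P_2$ has diagonal entries $1/k$. Put $\Sigma=kP_1+P_2/k+P_3$. Both $\Sigma$ and $\Sigma^{-1}$ have diagonal entries at most 2. Let $X$ have independent $N(0,\Sigma/(16T))$ columns, and draw $W$ from $p_{[X]}$.

Form $X^*$ by subtracting row $i$ of $FX$ from the first row of block $i$ of $X$, for each $i$. Then
$$FX^*=0,\qquad AX^*=AX,\qquad d([X],[X^*])\le2q.$$
We have $F\Sigma F^\top=I-UU^\top$ and $A\Sigma A^\top=k^2I$. By the law of large numbers, the row norms of $X$ and $FX$ converge to limits at most $1/\sqrt8$ and $1/4$, respectively. So $X^*\in\mathcal T$ with probability $1-o(1)$. Likewise $|AX|\to q/4$ in $L^2$.

*The correlation is large.* By (12) and Talagrand's inequality, for every dataset $D$ and every $D'\in\mathcal S$,
$$\mathcal W_2\big(p_D,N(h(D'),\sigma^2I)\big)\le\sigma\nu\,d(D,D').$$
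It follows that $|\mathbb E[W\mid X]|$ is bounded independently of $T$, and that $\mathbb E|W|^2=(1+o(1))\sigma^2qT$. When $X^*\in\mathcal T$, it also follows that
$$|\mathbb E[W\mid X]-AX|\le2q\sigma\nu+\frac2{\kappa k}.$$
Therefore
$$\mathbb E\langle W,AX\rangle\ge\frac{q^2}{16}-\frac{q^2\sigma\nu}2-\frac k{2\kappa}-o(1).\tag{14}$$

*The correlation is small.* Let $Z=\Sigma^{-1}X$, so that $AX=kAZ$. The $l$th row $z_l$ has law $N(0,v_lI)$ with $v_l\le1/(8T)$. It is uncorrelated with the other rows $X_{-l}$ of $X$, and hence independent of them. By (12), the mutual information satisfies
$$I(z_l;W)\le I(z_l;W\mid X_{-l})\le\nu^2/2.$$
Talagrand's inequality, applied to the law of $z_l$ given $W$, yields $\mathbb E\big|\mathbb E[z_l\mid W]\big|^2\le\nu^2/(8T)$. Since $AA^\top=kI$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle W,AX\rangle=k\,\mathbb E\big\langle A^\top W,\mathbb E[Z\mid W]\big\rangle\le k\sqrt{k\,\mathbb E|W|^2}\,\sqrt{\frac{n\nu^2}{8T}}=\frac{q^2\sigma\nu}2+o(1).\tag{15}$$

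Combining (14) and (15) with $\sigma\nu\le1/32$ gives $k^4/32\le k/(2\kappa)+o(1)$. For large $T$ this contradicts $k^3>16/\kappa$. ∎
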